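# Sharp bounds for symmetric estimation of quadratic Rényi entropy from a stationary $m$-dependent sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Källberg, Leonenko and Seleznjev estimate $\int p^2$, and hence the quadratic Rényi entropy, by counting close pairs in a stationary $m$-dependent sample. Their estimator is symmetric in the observations, and their rates are derived under an $L_2$-type condition on the four-dimensional densities. We show that the exponent 2 in this condition cannot be lowered for any symmetric estimator. Let $m\ge1$ be fixed, and let the marginal density on $R^d$ be bounded, with $L_2$-Hölder smoothness $\alpha\le1$. If the exponent is $s\in[1,2]$, the minimax rate among symmetric estimators is $\max(n^{-2s\alpha/(2s\alpha+d)},n^{-1/2})$. For $d=1$, $\alpha<1/2$, and no condition on joint densities, we also obtain the exact minimax constant among symmetric estimators, in terms of an extremal quantity $\kappa_m\in[2m/3,m]$. The close-pair estimator attains it after a deterministic shift. The rate bounds rest on an identity: a shuffled sample from a suitable 1-dependent sequence is a signed mixture of independent samples, directed by a Student random field.

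*AMS 2020 subject classification:* 62G05, 62C20, 62M99, 60G09, 94A17

*Keywords:* quadratic Rényi entropy, stationary $m$-dependent sequence, symmetric estimator, minimax lower bound, exact constant

## 1 Introduction

The quadratic Rényi entropy of a density $p$ on $R^d$ is
$$h_2:=-\log q_2,\qquad q_2=q_2(p):=\int_{R^d}p(x)^2\,dx .$$
The functional $q_2$ governs the probability that two independent draws are close. A natural estimator from a sample $X_1,\dots,X_n$ is therefore
$$\tilde Q_{n,\epsilon}:=\binom n2^{-1}v_\epsilon^{-1}\sum_{i<j}I(|X_i-X_j|\le\epsilon),$$
where $v_\epsilon$ is the volume of a ball of radius $\epsilon$.

For independent observations and smoothness $\alpha$, the optimal rate is $\max(n^{-4\alpha/(4\alpha+d)},n^{-1/2})$; see Bickel and Ritov (1988), Laurent (1996), Giné and Nickl (2008), and, for general Nikolskii classes, Goldenshluger and Lepski (2020). Källberg, Leonenko and Seleznjev (2013), cited below as KLS, prove that $\tilde Q_{n,\epsilon}$ keeps this rate for stationary $m$-dependent sequences whose joint densities satisfy a square integrability condition $\mathcal A$. Their Remark 3 leaves optimality under dependence open. Källberg and Seleznjev (2013) avoid conditions on joint densities by using incomplete $U$-statistics. Such estimators need the time order of the observations, whereas $\tilde Q_{n,\epsilon}$ uses only their values.

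This paper determines what can be achieved from the values alone. We replace the exponent 2 in $\mathcal A$ by $s\in[1,2]$ and find the minimax rate among all symmetric estimators, for bounded densities of smoothness $\alpha\le1$. The threshold for $\sqrt n$-consistency is $\alpha=d/(2s)$. For $s<2$ and $\alpha<d/(2s)$, every sequence of symmetric estimators misses the KLS rate at some fixed 1-dependent process. For $d=1$, $\alpha<1/2$, and unrestricted $m$-dependence, a shifted version of $\tilde Q_{n,\epsilon}$ is asymptotically minimax among symmetric estimators, including the constant.

The lower bounds exploit the confusion between clustering and heterogeneity, a theme going back to Feller (1943) and Bartlett (1964). Kemp and Kemp (1966) observed that a Poisson law with a normally distributed parameter is formally a compound Poisson law with jumps 1 and 2. The corresponding point process is the Gauss–Poisson process of Newman (1970). Signed mixture representations exist for all finite exchangeable sequences (Kerns and Székely, 2006). For lower bounds we need more: a stationary finitely dependent sequence, a fixed sample size, and a positive mixture over smooth densities that is close in total variation.

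The closest lower bound known to us is Theorem 1.6 of Garg et al. (2023). It concerns independent, non-identically distributed data on $k$ letters. It shows that uniformity cannot be tested, at a fixed distance, from a pooled sample whose size is a small multiple of $k$. Hutter (2022) studies when duplication can be detected in shuffled data. Neither gives rates or constants over smoothness classes.

We use the following notation. A stationary sequence $\{X_i\}_{i\in\mathbb Z}$ is $m$-dependent if $\{X_i\}_{i\le0}$ and $\{X_i\}_{i>m}$ are independent. Throughout, $m\ge1$, $0<\alpha\le1$, and $K,M>0$ are fixed. Put
$$[f]_\alpha:=\sup_{0<|h|\le1}|h|^{-\alpha}\|f(\cdot+h)-f\|_2 .$$
Let $\mathcal F$ be the set of densities with $[p]_\alpha\le K$ and $p\le M$. This is the smoothness class of KLS with a uniform bound added. Let $\mathcal M_m$ be the set of laws of stationary $m$-dependent sequences with marginal density in $\mathcal F$.

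A statistic $T(X_1,\dots,X_n)$ is *symmetric* if it is invariant under permutations of its arguments, and $\inf_T$ always refers to symmetric statistics. For a law $P$, we write $\bar P^{(n)}$ for the distribution of the *shuffled sample*, that is, of $X_1,\dots,X_n$ in an independent uniformly random order. Shuffling does not change the distribution of a symmetric statistic. The total variation distance is $d_{TV}$, and $C$ denotes constants that do not depend on $n$.

Section 2 states the results. Section 3 applies them to databases without timestamps and to goodness-of-fit tests. The proofs are in Section 4.

## 2 Main results

Fix $B\ge1$. For $1\le s\le2$, consider the following assumption.

$\mathcal A_s$. For all distinct $t_1,\dots,t_4$, the vector $(X_{t_1},\dots,X_{t_4})$ has a density $p_{\mathbf t}$, and
$$\int_{R^{2d}}\Big(\int_{R^{2d}}p_{\mathbf t}(x_1,x_2,x_3,x_4)^s\,dx_3dx_4\Big)^{1/s}dx_1dx_2\le B. \tag{1}$$

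Let $\mathcal M_{m,s}$ be the set of laws in $\mathcal M_m$ that satisfy $\mathcal A_s$.

**Remark 1.** For a bounded marginal density, condition $\mathcal A$ of KLS says that $\mathcal A_2$ holds for some $B$. Condition $\mathcal A_1$ says only that the densities $p_{\mathbf t}$ exist.

**Example 1.** Let $p$ be a density. Let $b(x,y)$ be symmetric and integrable, with $\int b(x,y)\,dy=0$ and $p(x)p(y)+4b(x,y)\ge0$. Take independent fair bits $\eta_i$, and call $\{i,i+1\}$ a *couple* if $(\eta_i,\eta_{i+1})=(1,0)$. Couples are disjoint; their positions form the extremal process of Shearer (1985) on the line. Given the bits, draw each couple from $p\otimes p+4b$ and each remaining $X_i$ from $p$, all independently. Denote the law of $\{X_i\}$ by $P_{p,b}$.

This sequence is stationary with marginal density $p$. Given the bits, $\{X_i\}_{i\le0}$ and $\{X_i\}_{i\ge2}$ are independent, and their laws depend only on $\{\eta_i\}_{i\le0}$ and $\{\eta_i\}_{i\ge2}$, respectively. So the sequence is 1-dependent.

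Any $j$ disjoint pairs of adjacent integers are all couples with probability $4^{-j}$. Hence, for a finite set $J$, the density of $\{X_i\}_{i\in J}$ is
$$\sum_\mu\ \prod_{\{i,i'\}\in\mu}b(x_i,x_{i'})\prod_{i\in J\text{ not covered by }\mu}p(x_i), \tag{2}$$
where $\mu$ runs over the collections of disjoint pairs of adjacent integers in $J$.

### 2.1 Distribution of the shuffled sample

Fix a cube $D\subset R^d$ and $\theta>0$. We consider Gaussian fields
$$W(x)=\sum_{l=1}^rZ_lw_l(x),\qquad b(x,y):=\mathrm E\,W(x)W(y), \tag{3}$$
where the $Z_l$ are independent $N(0,1)$ variables, and the $w_l$ are bounded, vanish outside $D$, and have integral zero. Let $\|b\|_{op}$ be the norm of $b$ as an operator on $L_2(R^d)$. Let $G_n$ have the gamma density $g^ne^{-g}/n!$, $g>0$, and be independent of all such fields.

**Theorem 1.** *Let $p$ be a density with $p\ge\theta$ on $D$, and let $W$ be a field (3) with $b\ge-\theta^2/4$. Put $\xi:=(2/G_n)^{1/2}W$.*

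*(i) For every $n$, the density of $\bar P^{(n)}_{p,b}$ is*
$$\mathrm E\prod_{i=1}^n\big(p(x_i)+\xi(x_i)\big).$$

*(ii) Let $W$ depend on $n$, with $\|b\|_{op}\le\theta/32$ and $\mathrm E\|W\|_\infty^2=\mathrm o(n)$. Put $\hat\xi:=\xi\, I(\|\xi\|_\infty\le\theta)$, so that $p+\hat\xi$ is a density. Then, uniformly in $p$,*
$$d_{TV}\big(\bar P^{(n)}_{p,b},\ \mathrm E(p+\hat\xi)^{\otimes n}\big)\to0\quad\text{as }n\to\infty .$$

### 2.2 Rates of convergence

Let $\psi_{n,s}:=n^{-2s\alpha/(2s\alpha+d)}$.

**Theorem 2.** *Let $1\le s\le2$. There are $c,C>0$ such that the following hold for all large $n$.*

*(i) If $\epsilon=n^{-s/(2s\alpha+d)}$, then*
$$\sup_{P\in\mathcal M_{m,s}}\big(\mathrm E_P(\tilde Q_{n,\epsilon}-q_2)^2\big)^{1/2}\le C\max(\psi_{n,s},n^{-1/2}).$$
*For $s=1$, the supremum may be taken over $\mathcal M_m$.*

*(ii) Already for 1-dependent sequences,*
$$\inf_T\sup_{P\in\mathcal M_{1,s}}\mathrm E_P|T-q_2|\ge c\max(\psi_{n,s},n^{-1/2}).$$

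The results of KLS concern a fixed process, while the least favourable law in Theorem 2 may change with $n$. The next theorem removes this difference.

**Theorem 3.** *Let $1\le s\le2$, $\alpha<d/(2s)$, and $0<r_n=\mathrm o(\psi_{n,s})$. For every sequence of symmetric estimators $T_n$, there is a law $P\in\mathcal M_{1,s}$ such that*
$$\limsup_{n\to\infty}P(|T_n-q_2|>r_n)\ge1/3 .$$

Theorem 4 of KLS gives the error $\mathrm O_{\mathrm P}(\max(\psi_{n,2},n^{-1/2}))$ under $\mathcal A$. By Theorem 3, no symmetric estimator has this property under $\mathcal A_s$ when $s<2$ and $\alpha<d/(2s)$.

**Remark 2.** (i) Symmetry is essential. Average only over the pairs with $j-i>m$, which gives an incomplete $U$-statistic as in Källberg and Seleznjev (2013). The proof of Lemma 2 below then yields the rate $\max(\psi_{n,2},n^{-1/2})$ on all of $\mathcal M_m$.

(ii) In our constructions, $q_2$ stays in a compact subset of $(0,\infty)$. So the lower bounds in Theorems 2 and 3 also hold for $h_2$. On any subclass where $q_2\ge q>0$, the upper bound in Theorem 2 holds for the entropy estimator $-\log\max(\tilde Q_{n,\epsilon},q)$.

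### 2.3 The exact constant

Call a stationary random partition $\Pi$ of $\mathbb Z$ *$m$-dependent* if its blocks have diameter at most $m$ and its restrictions to $(-\infty,0]$ and $(m,\infty)$ are independent. Let $\Pi(0)$ be the block containing 0, and define
$$\kappa_m:=\sup_\Pi\mathrm E\big(|\Pi(0)|-1\big),$$
where the supremum is over all such partitions. This constant controls the mean number of neighbours in time that are also close in value,
$$\gamma_\epsilon(P):=2\sum_{h=1}^mP(|X_0-X_h|\le\epsilon).$$

**Proposition 1.** *We have $2m/3\le\kappa_m\le m$ and $\limsup_{\epsilon\to0}\sup_{P\in\mathcal M_m}\gamma_\epsilon(P)\le\kappa_m$.*

For $d=1$, define
$$\epsilon_n:=\Big(\frac{(2\alpha+1)\kappa_m}{2\alpha K^2n}\Big)^{\frac1{2\alpha+1}},\qquad \Delta_n:=\frac{K^2\epsilon_n^{2\alpha}}4=\frac14K^{\frac2{2\alpha+1}}\Big(\frac{(2\alpha+1)\kappa_m}{2\alpha n}\Big)^{\frac{2\alpha}{2\alpha+1}},$$
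and
$$T_n^*:=\tilde Q_{n,\epsilon_n}+\frac{1-2\alpha}{1+2\alpha}\,\Delta_n .$$

**Theorem 4.** *Let $d=1$ and $0<\alpha<1/2$. Then, as $n\to\infty$:*

*(i)* $\displaystyle\sup_{P\in\mathcal M_m}\big(\mathrm E_P(T_n^*-q_2)^2\big)^{1/2}\le(1+\mathrm o(1))\Delta_n$.

*(ii)* $\displaystyle\inf_T\sup_{P\in\mathcal M_{m,1}}\mathrm E_P|T-q_2|\ge(1-\mathrm o(1))\Delta_n$. *Moreover, for every $\tau_0\in(0,1)$,*
$$\inf_T\sup_{P\in\mathcal M_{m,1}}P(|T-q_2|\ge\tau_0\Delta_n)\ge1/2-\mathrm o(1).$$

Thus $\Delta_n$ is the asymptotic minimax error of symmetric estimation, in mean and in root mean square, over both $\mathcal M_m$ and $\mathcal M_{m,1}$. No other kernel, and no symmetric statistic of higher degree, improves on the shifted count of close pairs.

**Example 2.** Let $d=m=1$ and $\alpha=1/4$. With the time order, $q_2$ can be estimated at rate $n^{-1/2}$ on $\mathcal M_1$. Without it, the minimax error is asymptotic to $c_*K^{4/3}n^{-1/3}$, where $c_*=(3\kappa_1)^{1/3}/4\in[0.314,0.361]$.

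**Remark 3.** We do not evaluate $\kappa_m$, on which $T_n^*$ depends. Proposition 1 determines $\Delta_n$ numerically within a factor $(3/2)^{2\alpha/(2\alpha+1)}<1.23$, for every $m$. Exact constants for $d\ge2$ or $s>1$ are not obtained here.

## 3 Applications

*Databases without timestamps*

KLS use estimates of $q_2$ to compare candidate $\epsilon$-keys in a time series database. Suppose that the records have been sorted or shuffled and their timestamps removed. Then only symmetric procedures are available, and Theorem 2 gives the best attainable rate.

For a single attribute and $\alpha<1/2$, Theorem 4 also determines the shortest confidence intervals of non-random length. For any $\eta\in(0,1)$, the interval $T_n^*\pm(1+\eta)\Delta_n$ covers $q_2$ with probability tending to one, uniformly on $\mathcal M_m$; see (8) below. By part (ii), every interval $T\pm(1-\eta)\Delta_n$ with symmetric $T$ has worst-case coverage at most $1/2+\mathrm o(1)$. The optimal length is therefore asymptotically $2\Delta_n$ at every confidence level in $(1/2,1)$.

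*Goodness-of-fit tests*

The maximum entropy test of KLS is symmetric, as are the usual tests based on the empirical distribution. For independent data, smooth alternatives can be detected at $L_2$-distance of order $n^{-2\alpha/(4\alpha+d)}$ (see Ingster, 1987, for $d=1$). A symmetric test that must remain valid under 1-dependence cannot do better than the density estimation rate.

**Corollary 1.** *Let $p^*$ be a density with $\|p^*\|_\infty<M$ and $[p^*]_\alpha<K$, bounded away from zero on some cube. There is $c>0$ with the following property. Suppose that a sequence of symmetric tests has size at most $\eta$ for all stationary 1-dependent sequences with marginal density $p^*$. Then its minimal power against independent samples from*
$$\{p\in\mathcal F:\ \|p-p^*\|_2\ge c\,n^{-\alpha/(2\alpha+d)}\}$$
*is at most $\eta+\mathrm o(1)$.*

For large enough $K$ and $M$, this applies to the entropy maximizing Pearson type II density considered by KLS.

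## 4 Proofs

We begin with five lemmas. The first is a form of Le Cam's method.

**Lemma 1.** *Let $\pi$ be a prior on laws $Q$ with $q_2(Q)\ge q_2(P)+2\Delta$, where $\Delta>0$. Suppose that $d_{TV}(\bar P^{(n)},\int\bar Q^{(n)}\pi(dQ))\le\eta$. Then, for every symmetric $T$, with suprema over $P$ and these laws $Q$,*
$$\sup\mathrm E|T-q_2|\ge(1-\eta)\Delta,\qquad \sup\Pr(|T-q_2|\ge\Delta)\ge(1-\eta)/2 .$$

*Proof.* Let $T'$ be $T-q_2(P)$ truncated to $[0,2\Delta]$. The error of $T$ is at least $T'$ under $P$ and at least $2\Delta-T'$ under each $Q$. These two bounds add up to $2\Delta$, and one of them is at least $\Delta$. Integrate over the common part of the two distributions, which has mass at least $1-\eta$. $\square$

**Lemma 2.** *For $P\in\mathcal M_m$, $n>m$, and $\epsilon\le1$,*
$$\tilde Q_{n,\epsilon}-q_2=-\beta_\epsilon+\frac{\gamma_\epsilon}{nv_\epsilon}+R_n,$$
*where $\beta_\epsilon$ is non-random and, with $C=C(m,M)$,*
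$$0\le\beta_\epsilon\le\frac{dK^2\epsilon^{2\alpha}}{2(2\alpha+d)},\qquad \mathrm ER_n^2\le C\Big(\frac1n+\frac1{n^2v_\epsilon}+\frac{\gamma_\epsilon}{n^3v_\epsilon^2}\Big).$$

*Proof.* Put $g(x,y):=I(|x-y|\le\epsilon)/v_\epsilon$, $p_\epsilon(x):=\int g(x,y)p(y)dy$, and $\tilde q:=\int p_\epsilon p$. Then $0\le p_\epsilon\le M$, and
$$\beta_\epsilon:=q_2-\tilde q=\frac1{2v_\epsilon}\int_{|h|\le\epsilon}\|p(\cdot+h)-p\|_2^2\,dh$$
satisfies the stated bounds. With $\bar g_{ij}:=g(X_i,X_j)-p_\epsilon(X_i)-p_\epsilon(X_j)+\tilde q$, we have
$$\tilde Q_{n,\epsilon}-\tilde q=\frac2n\sum_i(p_\epsilon(X_i)-\tilde q)+\binom n2^{-1}\sum_{j-i>m}\bar g_{ij}+\binom n2^{-1}\sum_{0<j-i\le m}\bar g_{ij}.$$
The first term has second moment $\mathrm O(1/n)$.

In the second term, $\mathrm E\bar g_{ij}^2\le M/v_\epsilon$. If $i'$ or $j'$ is farther than $m$ from $\{i,j\}$, the corresponding observation is independent of the other three, and $\mathrm E\bar g_{ij}\bar g_{i'j'}=0$. So each summand is correlated with at most $(4m+2)^2$ summands, and the term has second moment $\mathrm O(1/(n^2v_\epsilon))$.

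In the third term, replacing $\bar g_{ij}$ by $g(X_i,X_j)$ costs $\mathrm O(1/n)$. The number of close pairs with $0<j-i\le m$ has mean $n\gamma_\epsilon/2+\mathrm O(\gamma_\epsilon)$. Its variance is $\mathrm O(n\gamma_\epsilon)$, since each indicator is correlated with boundedly many others. The lemma follows. $\square$

**Lemma 3.** *Let $D=[0,1]^d$ and $1\le s\le2$. There is $C=C(d)$ such that, for each $c\in(0,1]$, there are fields $W_n$ of the form (3), with covariances $b_n$, for which*
$$\|b_n\|_s+\|b_n\|_{op}+\sup(-b_n)\le Cc,\qquad \mathrm E\|W_n\|_\infty^2=\mathrm o(n).$$
*Moreover, with probability tending to one, $\xi_n:=(2/G_n)^{1/2}W_n$ satisfies*
$$\|\xi_n\|_2^2\ge\tfrac32c\,\psi_{n,s},\qquad[\xi_n]_\alpha\le C\sqrt c .$$

*Proof.* Fix a smooth density $\phi$ with compact support in $(0,1)^d$. Put
$$\ell:=\lceil n^{s/(2s\alpha+d)}\rceil,\qquad k:=\ell^d,\qquad\rho:=ck^{1/s-1}\le c .$$
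Then $\rho k/n\sim c\psi_{n,s}$ and $\ell^{-2\alpha}\sim\psi_{n,s}$. For $j\in\{0,\dots,\ell-1\}^d$, the densities $\phi_j(x):=k\phi(\ell x-j)$ have disjoint supports. Their average $\bar\phi$ is bounded by $\|\phi\|_\infty$. With $\bar Z$ the average of the $Z_j$, define
$$W_n:=\sqrt{\rho/k}\sum_jZ_j(\phi_j-\bar\phi)=\sqrt{\rho/k}\sum_j(Z_j-\bar Z)\phi_j .$$
Its covariance is $b_n=\rho\big(k^{-1}\sum_j\phi_j\otimes\phi_j-\bar\phi\otimes\bar\phi\big)$. Therefore
$$b_n\ge-C\rho,\qquad\|b_n\|_{op}\le\rho\|\phi\|_2^2,\qquad\|b_n\|_s\le C\rho k^{1-1/s}=Cc .$$
Also $\mathrm E\|W_n\|_\infty^2\le C\rho k\log(2k)=\mathrm o(n)$.

Since $\|W_n\|_2^2=\rho\|\phi\|_2^2\sum_j(Z_j-\bar Z)^2$ and $G_n/n\to1$ in probability, we get $\|\xi_n\|_2^2/\psi_{n,s}\to2c\|\phi\|_2^2\ge2c$ in probability. Disjointness of the supports gives $\|\nabla\xi_n\|_2\le C\ell\|\xi_n\|_2$. Hence, for all $h$,
$$\|\xi_n(\cdot+h)-\xi_n\|_2\le\min(2,C\ell|h|)\|\xi_n\|_2\le C(\ell|h|)^\alpha\|\xi_n\|_2,$$
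which proves the last assertion. $\square$

**Lemma 4.** *Let $\nu_1>0$ and $\nu_2,\dots,\nu_{m+1}\ge0$ satisfy $\sum j\nu_j=1$ and $\kappa:=\sum j(j-1)\nu_j>0$. Let $Y_\lambda:=\sum_jjN_j$, with independent $N_j\sim Po(\lambda\nu_j)$. For each $J>0$ and all large $\lambda$, there is a random variable $V_\lambda$ with $|V_\lambda|\le\log\lambda$ such that, as $\lambda\to\infty$,*
$$\mathrm EV_\lambda\to0,\qquad\mathrm EV_\lambda^2\to1,\qquad\mathrm EV_\lambda^4=\mathrm O(1),$$
$$d_{TV}\big(\mathcal L(Y_\lambda),\ \mathrm E\,Po(\lambda+\sqrt{\kappa\lambda}\,V_\lambda)\big)=\mathrm O(\lambda^{-J}).$$

*Proof.* We use a truncated Edgeworth density. Put $\sigma^2:=\kappa\lambda$ and $y:=z-1$. For a fixed real polynomial $q$,
$$\mathrm Ez^{Y_\lambda}=\exp\Big(\lambda\sum_j\nu_j(z^j-1)\Big)=\exp\big(\lambda y+\sigma^2y^2/2+\lambda y^3q(y)\big).$$
Fix an integer $N\ge5(J+1)$, and write
$$S(t):=\sum_{i<N}\frac1{i!}\big(\lambda(t/\sigma)^3q(t/\sigma)\big)^i=\sum_rc_rt^r .$$
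The degree of $S$ is bounded, $c_0=1$, and $c_r=\mathrm O(\lambda^{-1/2})$ for $r\ge1$. Let $\varphi$ be the standard normal density and $H_r$ the monic Hermite polynomials. The function $f:=\varphi\sum_rc_rH_r$ satisfies
$$\int e^{tx}f(x)\,dx=e^{t^2/2}S(t),\qquad t\in\mathbb C .$$
Uniformly on $|x|\le\log\lambda$, we have $f=(1+\mathrm o(1))\varphi$. Let $V_\lambda$ have density proportional to $f$ on this interval. The moment conditions follow. For $|\mathrm{Re}\,t|\le1$, truncation and normalization change the last integral by less than any power of $1/\lambda$.

Put $\Lambda:=\lambda+\sigma V_\lambda$ and $z=e^{i\vartheta}$. The mixed Poisson law has generating function $\mathrm Ee^{\Lambda y}$. If $|\vartheta|\le\lambda^{-2/5}$ and $\lambda$ is large, then $|\mathrm{Re}\,\sigma y|\le1$, $|e^{\lambda y}|\le1$, and $\lambda y^3q(y)=\mathrm O(\lambda^{-1/5})$. Therefore
$$\mathrm Ee^{\Lambda y}=e^{\lambda y+\sigma^2y^2/2}S(\sigma y)+\mathrm O(\lambda^{-N/5})=\mathrm Ez^{Y_\lambda}+\mathrm O(\lambda^{-N/5}).$$
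If $\lambda^{-2/5}<|\vartheta|\le\pi$, then
$$|\mathrm Ez^{Y_\lambda}|\le e^{-\lambda\nu_1(1-\cos\vartheta)},\qquad|\mathrm Ee^{\Lambda y}|\le e^{-\lambda(1-\cos\vartheta)/2},$$
and both are smaller than any power of $1/\lambda$.

By Fourier inversion, the point probabilities of the two laws differ by $\mathrm O(\lambda^{-J-1})$, uniformly. Both laws give exponentially small mass to $(2\lambda,\infty)$. Summing over the integers in $[0,2\lambda]$ proves the lemma. $\square$

Divide an interval into $k$ equal cells. A *cluster of size $j$* is obtained by choosing a cell uniformly and placing $j$ independent uniform points in it.

**Lemma 5.** *Fix $j\ge2$, and let $N\ge\max(k,2j)$. Shuffle one cluster of size $j$ together with $N-j$ independent uniform points. The result is within $C\sqrt k/N$ in total variation of $N$ independent uniform points, where $C=C(j)$.*

*Proof.* The likelihood ratio is the $U$-statistic with kernel $k^{j-1}I(x_1,\dots,x_j\text{ lie in one cell})$. Under the uniform law, the conditional expectation of this kernel given $i$ arguments has variance $k^{i-1}-1$, which vanishes for $i=1$. By Hoeffding's (1948) formula, the variance of the likelihood ratio is
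$$\binom Nj^{-1}\sum_{i=2}^j\binom ji\binom{N-j}{j-i}(k^{i-1}-1)\le C\sum_{i=2}^j\frac{k^{i-1}}{N^i}\le\frac{Ck}{N^2}.$$
The Cauchy–Schwarz inequality finishes the proof. $\square$

*Proof of Theorem 1.* (i) There are $\binom{n-j}j$ collections of $j$ disjoint adjacent pairs in $\{1,\dots,n\}$. A random permutation sends each of them to a uniformly chosen one of the $n!/(2^jj!(n-2j)!)$ collections of $j$ disjoint pairs. The ratio of these two numbers is
$$2^j(n-j)!/n!=\mathrm E(2/G_n)^j .$$
By (2), the shuffled sample has density
$$\sum_\mu\mathrm E(2/G_n)^{|\mu|}\prod_{\{i,i'\}\in\mu}b(x_i,x_{i'})\prod_{i\text{ not covered by }\mu}p(x_i),$$
where $\mu$ now runs over all collections of disjoint pairs. By Wick's formula for Gaussian moments, this equals $\mathrm E\prod_i(p(x_i)+\xi(x_i))$.

(ii) Let $Y:=\|p+\xi\|_1$. By (i), the $L_1$-distance between the two densities is at most $\mathrm E[(1+Y^n)I(\|\xi\|_\infty>\theta)]$. Since $\Pr(\|\xi\|_\infty>\theta)\to0$, it suffices to bound $\mathrm EY^{2n}$ uniformly in $p$ and large $n$.

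First consider the event $G_n\ge n/2$, on which $|\xi|\le2n^{-1/2}|W|$. We have $Y=1+2\int(p+\xi)_-$ and
$$(p+\xi)_-\le(|\xi|-\theta)_+\le(|\xi|-\theta/2)_+^2/(2\theta).$$
Thus, on this event,
$$Y^{2n}\le\exp(2nF^2/\theta),\qquad F:=\big\|(2n^{-1/2}|W|-\theta/2)_+\big\|_2 .$$
As a function of $(Z_l)$, $F$ is Lipschitz with a constant $L$ satisfying $L^2\le4\|b\|_{op}/n\le\theta/(8n)$. For large $n$, it vanishes with probability more than $1/2$. The Gaussian concentration inequality $\Pr(F>\mathrm{med}\,F+t)\le e^{-t^2/(2L^2)}$ (Ledoux, 2001) gives $\Pr(F>t)\le e^{-4nt^2/\theta}$. Hence $\mathrm E\exp(2nF^2/\theta)\le2$.

Now consider $G_n<n/2$. By the Cauchy–Schwarz inequality,
$$Y^2\le1+\int_D\xi^2/p\le1+S/G_n,\qquad S:=2\|W\|_2^2/\theta .$$
Using $I(g<n/2)\le e^{n/2-g}$, we obtain
$$\mathrm E\big[Y^{2n}I(G_n<n/2)\mid W\big]\le\frac{e^{n/2}}{n!}\int_0^\infty(g+S)^ne^{-2g}\,dg\le\Big(\frac{\sqrt e}2\Big)^ne^{2S}.$$
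The eigenvalues $\lambda_l$ of $b$ are at most $\theta/32$, and their sum is $\mathrm E\|W\|_2^2=\mathrm o(n)$. So
$$\mathrm Ee^{2S}=\prod_l(1-8\lambda_l/\theta)^{-1/2}\le\exp\Big(8\sum_l\lambda_l/\theta\Big)=e^{\mathrm o(n)} .$$
Since $\sqrt e<2$, this part of $\mathrm EY^{2n}$ tends to zero. $\square$

*Proof of Theorem 2.* (i) For $1\le h\le m$, let $p_h$ be the density of $(X_0,X_h)$. For $\mathbf t=(0,3m,h,3m+h)$, we have $p_{\mathbf t}=p_h(x_1,x_3)p_h(x_2,x_4)$. So (1) gives $\int\|p_h(x,\cdot)\|_s\,dx\le\sqrt B$, and Hölder's inequality yields
$$\gamma_\epsilon\le2m\sqrt B\,v_\epsilon^{1-1/s}.$$
For $s=1$, this holds trivially on all of $\mathcal M_m$. With the given $\epsilon$, each of $\epsilon^{2\alpha}$, $\gamma_\epsilon/(nv_\epsilon)$, and $1/(n\sqrt{v_\epsilon})$ is $\mathrm O(\psi_{n,s})$. The assertion follows from Lemma 2.

(ii) Let $D=[0,1]^d$. Dilate a smooth compactly supported density that is a positive constant near the origin. This gives a smooth density $p_0$, equal to a constant $2\theta>0$ on $D$, with $p_0\le M/2$, $[p_0]_\alpha\le K/2$, and, if $s>1$, $\|p_0\|_s\le1/4$.

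For small $t$, independent sampling from $p_t:=p_0\,(1+t(p_0-q_2(p_0)))$ belongs to $\mathcal M_{1,s}$. The $\chi^2$-divergence of $p_t$ from $p_0$ is $\mathrm O(t^2)$, and the derivative of $q_2(p_t)$ at zero is $2\mathrm{Var}_{p_0}(p_0(X))>0$. Lemma 1, with $t$ a small multiple of $n^{-1/2}$, gives the bound $cn^{-1/2}$. It remains to treat $\alpha<d/(2s)$. We prove a local statement, which is also needed for Theorem 3.

Put $\delta:=\min(\theta^2/4,\theta/32,M/2,K/2,1/8)$. Let $\mathcal S_0$ consist of the pairs $(p_0+f,b)$ such that $f$ vanishes outside $D$, $\int f=0$, $b$ is the covariance of a field (3), and
$$\|f\|_\infty+[f]_\alpha<\delta,\qquad\|b\|_s+\|b\|_{op}+\sup(-b)<\delta .$$
Let $\mathcal S$ be the closure of $\mathcal S_0$ in $L_\infty(R^d)\times L_1(R^{2d})$. For $(p,b)\in\mathcal S$, we have $p\in\mathcal F$ and $p\ge\theta$ on $D$. The function $b$ is symmetric, vanishes outside $D^2$, has zero marginals, and satisfies $b\ge-\theta^2/4$. By Fatou's lemma, $\|b\|_s\le1/8$. In particular, $P_{p,b}$ is defined.

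We check that $P_{p,b}\in\mathcal M_{1,s}$. This is clear for $s=1$. For $s>1$, formula (2) writes $p_{\mathbf t}$ as the sum of one term without $b$, at most three terms with one factor $b$, and at most one term with two. The mixed norm in (1) is multiplicative over factors in disjoint variables. A factor $p$ contributes 1 if its variable is $x_1$ or $x_2$, and $\|p\|_s\le1/2$ otherwise. A factor $b$ contributes at most $\|b\|_s$, by Hölder's inequality on the unit cube. The left side of (1) is therefore at most $1/4+3/8+1/64<B$.

We claim that, for each non-empty open set $U\subset\mathcal S$, there is $c>0$ with
$$\liminf_{n\to\infty}\ \inf_T\sup_{(p,b)\in U}P_{p,b}\big(|T-q_2(p)|\ge c\psi_{n,s}/2\big)\ge1/2. \tag{4}$$
Taking $U=\mathcal S$ then proves (ii).

Fix $(p,b)\in U\cap\mathcal S_0$ and a field $W$ with covariance $b$. Take $W_n,b_n,\xi_n$ from Lemma 3, independent of $W$. If $c$ is small, then $(p,b+b_n)\in U\cap\mathcal S_0$ for all $n$. Since $\mathrm{Var}\int pW_n\le\|b_n\|_{op}\|p\|_2^2$, we have $\int p\,\xi_n=\mathrm O_{\mathrm P}(n^{-1/2})=\mathrm o_{\mathrm P}(\psi_{n,s})$. Also $\|\xi_n\|_\infty\to0$ in probability. Hence, for small $c$, the event
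$$\Omega_n:=\{(p+\xi_n,b)\in U\cap\mathcal S_0,\ \ q_2(p+\xi_n)\ge q_2(p)+c\psi_{n,s}\}$$
has probability tending to one. By Lemma 1, it is enough to show that
$$d_{TV}\big(\bar P^{(n)}_{p,b+b_n},\ \mathrm E[\bar P^{(n)}_{p+\xi_n,b}\mid\Omega_n]\big)\to0. \tag{5}$$

Apply Theorem 1(ii) to $p$ and $W+W_n$. The first law in (5) is within $\mathrm o(1)$ of a mixture of independent samples, whose mixing law is within $\mathrm o(1)$ of the law of
$$p+\xi_n+(2/G_n)^{1/2}W. \tag{6}$$
Next apply Theorem 1(ii) to $p+\xi_n$ and $W$, conditionally on $\xi_n$, using its uniformity in the density. The same description holds for the second law in (5), with (6) replaced by
$$p+\xi_n+(2/G_n')^{1/2}W, \tag{7}$$
where $G_n'$ is an independent copy of $G_n$.

The field $W$ has a fixed number $r$ of coefficients. Conditioning on $G_n,G_n',W_n$ shows that the laws of (6) and (7) are at distance at most
$$\mathrm E\,d_{TV}\big(N(0,I_r/G_n),N(0,I_r/G_n')\big).$$
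This tends to zero, because $G_n/G_n'\to1$ in probability. Thus (5) and (4) hold. $\square$

*Proof of Theorem 3.* We use the complete metric space $\mathcal S$ of the previous proof. By (2), the law of $X_1,\dots,X_n$ under $P_{p,b}$ is continuous in $(p,b)$ for the total variation distance. The functional $q_2(p)$ is continuous as well. By Fatou's lemma,
$$e_n(p,b):=P_{p,b}(|T_n-q_2(p)|>r_n)$$
is lower semicontinuous. So the sets $O_N:=\bigcup_{n\ge N}\{e_n>1/3\}$ are open. They are dense by (4), since $r_n=\mathrm o(\psi_{n,s})$. By Baire's theorem, they have a common point $(p,b)$, and $P_{p,b}$ is the required law. $\square$

*Proof of Proposition 1.* A block has at most $m+1$ elements, so $\kappa_m\le m$. For the lower bound, take independent uniform variables $U_i$. Put $i$ and $j$ in the same block when $\max(U_i,\dots,U_{i+m})=\max(U_j,\dots,U_{j+m})$. This partition is stationary and $m$-dependent. For $1\le h\le m$, the integers 0 and $h$ share a block with probability $(m+1-h)/(m+1+h)$. By convexity of $(1-x)/(1+x)$, the average of these $m$ probabilities is at least $1/3$. Hence $\kappa_m\ge2m/3$.

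Now let $\epsilon_j\to0$ and $P_j\in\mathcal M_m$ be such that $\gamma_{\epsilon_j}(P_j)$ converges. Choose integers $N_j\to\infty$ with $2^{N_j}\epsilon_j\to0$. Among the numbers $2^t\epsilon_j$, $0\le t<N_j$, there is one, say $\delta_j$, for which
$$\sum_{h=1}^mP_j(\delta_j<|X_0-X_h|\le2\delta_j)\le m/N_j .$$
For $h>m$, independence gives $P_j(|X_0-X_h|\le2\delta_j)\le Mv_{2\delta_j}\to0$.

Consider the random relation $\{(i,i'):|X_i-X_{i'}|\le\delta_j\}$ under $P_j$, as an element of the compact space $\{0,1\}^{\mathbb Z^2}$. Along a subsequence, it converges in distribution. By the two bounds above and the triangle inequality, the limit is almost surely an equivalence relation whose classes have diameter at most $m$. Stationarity and independence of the two restrictions pass to the limit. Therefore, along this subsequence, $\lim\gamma_{\epsilon_j}(P_j)\le\lim\gamma_{\delta_j}(P_j)\le\kappa_m$. $\square$

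*Proof of Theorem 4.* (i) Here $v_\epsilon=2\epsilon$, and the definition of $\epsilon_n$ gives
$$\frac{K^2\epsilon_n^{2\alpha}}{2(2\alpha+1)}=\frac{2\Delta_n}{2\alpha+1},\qquad\frac{\kappa_m}{2n\epsilon_n}=\frac{4\alpha\Delta_n}{2\alpha+1}.$$
These numbers add up to $2\Delta_n$, and the shift in $T_n^*$ is half their difference. Also $\Delta_n\asymp1/(n\epsilon_n)$, and $1/n=\mathrm o(\Delta_n^2)$ because $\alpha<1/2$. Lemma 2 and Proposition 1 now give, uniformly on $\mathcal M_m$,
$$|T_n^*-q_2|\le(1+\mathrm o(1))\Delta_n+|R_n|,\qquad\mathrm ER_n^2=\mathrm o(\Delta_n^2). \tag{8}$$
This proves (i).

(ii) We construct an $m$-dependent sequence with uniform marginal distribution. Its shuffled sample is compared first with a conditioned Poisson cluster process, and then with a mixture of independent samples.

*Step 1: the dependent sequence.* Take a stationary $m$-dependent partition $\Pi$ for which $\kappa:=\mathrm E(|\Pi(0)|-1)$ is close to $\kappa_m$. Let $\nu_j$ be the probability that 0 is the least element of a block of size $j$. By stationarity, $\Pr(|\Pi(0)|=j)=j\nu_j$, so
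$$\sum_jj\nu_j=1,\qquad\sum_jj(j-1)\nu_j=\kappa .$$
We may assume $\nu_1>0$. Indeed, making each integer a singleton independently with small probability $\eta$ preserves stationarity and $m$-dependence, and multiplies $\kappa$ by $(1-\eta)^2$.

For a large integer $R$, let $g$ be the piecewise linear interpolant of $\min(1,x)^{2\alpha}$, $x\ge0$, at the multiples of $1/R$. By strict concavity on $[0,1]$, we have $g(x)\le x^{2\alpha}$ and
$$g(x)=\sum_{l=1}^Rc_l\min(1,Rx/l),\qquad c_l>0,\quad\sum_lc_l=1 .$$
This is the decomposition behind Pólya's (1949) criterion for characteristic functions. Put
$$A_R:=\sum_l\frac{lc_l}R=2\int_0^1(1-g),\qquad A:=2\int_0^1(1-x^{2\alpha})\,dx=\frac{4\alpha}{2\alpha+1}.$$
Then $A_R>A$ and $A_R\to A$ as $R\to\infty$. Given $\tau_0<1$, we can therefore fix $\Pi$ and $R$ so that
$$\tau:=\frac{\kappa A}{\kappa_mA_R}\in(\tau_0,1).$$

Let $u$ be the uniform density on $[0,L]$. Fix $L\ge1$ so large that $2/L\le M$ and $[u]_\alpha\le\sqrt2/L<K(1-\sqrt\tau)$. Choose $w=w(n)\sim\epsilon_n$ such that $L/w$ is an integer multiple of $R!$. For $1\le l\le R$, let grid $l$ divide $[0,L]$ into cells of length $w_l:=lw/R$. Each grid has $\mathrm O(1/w)$ cells, and $nw$ grows like a positive power of $n$.

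Give each block of $\Pi$ an independent type $l$, with probabilities $\pi_l:=lc_l/(RA_R)$. Independently for different blocks, let the observations in a block of type $l$ form a cluster on grid $l$. Call the resulting law $P_n$.

This law is stationary, with marginal density $u$ and bounded finite-dimensional densities. Given $\Pi$, the families $\{X_i\}_{i\le0}$ and $\{X_i\}_{i>m}$ are independent, and their laws depend only on the corresponding restrictions of $\Pi$. Hence $P_n\in\mathcal M_{m,1}$.

*Step 2: Poisson numbers of clusters.* Consider the point process consisting of independent $Po(n\nu_j\pi_l)$ numbers of independent clusters of size $j$ and type $l$. Its total number of points $N$ has the law of a sum of $n$ independent copies of $Y_1$ from Lemma 4. This variable has mean 1 and lattice span 1. By the local limit theorem,
$$\Pr(N=n)\asymp n^{-1/2}. \tag{9}$$
Let $P_n'$ be the law of the shuffled points given $N=n$. We show that
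$$d_{TV}(\bar P_n^{(n)},P_n')\to0. \tag{10}$$

A cluster of size one is a uniform point, whatever its type. For $\mathbf N=(N_{j,l})_{j\ge2,\,l\le R}$, let $S_{\mathbf N}$ be the law of $n$ shuffled points made up of $N_{j,l}$ independent clusters of size $j$ and type $l$, completed by independent uniform points. Both laws in (10) are mixtures of the $S_{\mathbf N}$. In both mixtures,
$$N_{j,l}=n\nu_j\pi_l+\mathrm O_{\mathrm P}(\sqrt n). \tag{11}$$
Under $P_n$, this holds because $N_{j,l}$ is a sum of $n$ finitely dependent indicators, up to a bounded boundary term. For $P_n'$, note that the Poisson number of singletons has point probabilities $\mathrm O(n^{-1/2})$. By (9), the conditional law of $\mathbf N$ then has bounded density with respect to its unconditional law, and (11) follows.

Any two vectors within $C\sqrt n$ of $(n\nu_j\pi_l)$ are joined by $\mathrm O(\sqrt n)$ unit steps, along which there are at least $n\nu_1/2$ singletons for large $n$. By Lemma 5, each step changes $S_{\mathbf N}$ by $\mathrm O(1/(n\sqrt w))$ in total variation. The total change is $\mathrm O((nw)^{-1/2})=\mathrm o(1)$. Together with (11), this proves (10).

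*Step 3: a mixture of independent samples.* In the unconditioned Poisson cluster process, count the points of type $l$ in a cell $\Gamma$ of grid $l$. These counts are independent over $(l,\Gamma)$ and distributed as $Y_{\lambda_l}$, where
$$\lambda_l:=n\pi_lw_l/L\asymp nw .$$
Given the counts, the points are independent and uniform in their cells.

Apply Lemma 4 to each count, with $J$ so large that the sum of the errors is $\mathrm O(1/n)$. Up to this error in total variation, the process is a Poisson process with random intensity $n(u+\xi)$, where
$$\xi(x):=\sum_{l=1}^R\ \sum_{\Gamma\in\text{grid }l}\frac{\sqrt{\kappa\lambda_l}}{nw_l}\,V_{l,\Gamma}\,I(x\in\Gamma). \tag{12}$$
Here the $V_{l,\Gamma}$ are independent and distributed as $V_{\lambda_l}$. By (9), conditioning both processes on having $n$ points leaves an error $\mathrm O(n^{-1/2})$.

After this conditioning, the second process is an independent sample from the random density
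$$p_\xi:=\frac{u+\xi}{1+\int\xi}.$$
The conditioning multiplies the law of $\xi$ by a bounded density. Indeed, every Poisson law gives mass $\mathrm O(n^{-1/2})$ to $n$, while the conditioning event has probability of order $n^{-1/2}$. So events for $\xi$ whose probability tends to one keep this property.

*Step 4: smoothness and separation.* We work with the unconditional law (12). Put $a_n:=\kappa/(nA_Rw)$. Since $\epsilon_n^{2\alpha+1}=2\kappa_m/(AK^2n)$,
$$2a_n/w^{2\alpha}\to\tau K^2,\qquad a_n\sim2\tau\Delta_n. \tag{13}$$
By Lemma 4, $\|\xi\|_\infty=\mathrm O((nw)^{-1/2}\log n)\to0$. The expected squared $L_2$-norm of the $l$-th summand in (12) is asymptotic to $\kappa\pi_l/(nw_l)=c_la_n$.

Let $\omega(h):=\|\xi(\cdot+h)-\xi\|_2^2$. For the indicator of a cell of length $w_l$, the corresponding squared increment is $2\min(|h|,w_l)$. Hence, for each fixed integer $j\ge1$,
$$\frac{\|\xi\|_2^2}{a_n}\to1,\qquad\frac{\omega(jw/R)}{2a_n}\to\sum_lc_l\min(1,j/l)=g(j/R),\qquad\frac{\int\xi}{\sqrt{a_n}}\to0 \tag{14}$$
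in probability. Indeed, the means have these limits because $\mathrm EV_{l,\Gamma}\to0$ and $\mathrm EV_{l,\Gamma}^2\to1$. Splitting the integrals into intervals of length $w/R$ writes each ratio as a sum of $\mathrm O(1/w)$ terms, with a bounded range of dependence and second moments $\mathrm O(w^2)$. So the variances are $\mathrm O(w)$.

Choose $j_0$ with $(j_0/R)^{2\alpha}\ge2$. For $|h|\ge j_0w/R$, use $\omega(h)\le4\|\xi\|_2^2$. For smaller $|h|$, use (14) for $j\le j_0$. The even function $\omega$ is linear between consecutive multiples of $w/R$, while $x^{2\alpha}$ is concave. In both ranges we obtain
$$\omega(h)\le(1+\mathrm o_{\mathrm P}(1))\,2a_n(|h|/w)^{2\alpha},$$
uniformly in $h$. By (13), $[\xi]_\alpha\le K\sqrt\tau+\mathrm o_{\mathrm P}(1)$. By the choice of $L$, it follows that $p_\xi\in\mathcal F$ with probability tending to one. Furthermore,
$$q_2(p_\xi)-q_2(u)=\frac{\|\xi\|_2^2-(\int\xi)^2/L}{(1+\int\xi)^2}=(2\tau+\mathrm o_{\mathrm P}(1))\Delta_n .$$

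Steps 2–4 show that $\bar P_n^{(n)}$ is within $\mathrm o(1)$, in total variation, of a mixture of independent samples from densities $p\in\mathcal F$ with $q_2(p)\ge q_2(u)+2\tau_0\Delta_n$. Lemma 1 gives both assertions of (ii), since $\tau_0<1$ was arbitrary. $\square$

*Proof of Corollary 1.* Take the fields of Lemma 3 with $s=1$, and move them by a translation and dilation to a cube on which $p^*\ge\theta>0$. This changes the bounds of that lemma only by constant factors. If its parameter $c$ is small, Theorem 1(ii) applies to $P_{p^*,b_n}$. With probability tending to one, $p^*+\xi_n\in\mathcal F$ and $\|\xi_n\|_2^2\ge c'\psi_{n,1}$, for some $c'>0$. The average power of a symmetric test over these alternatives therefore differs by $\mathrm o(1)$ from its rejection probability under $P_{p^*,b_n}$, which is at most $\eta$. $\square$

## References

Bartlett, M.S. (1964), 'The spectral analysis of two-dimensional point processes', *Biometrika*, 51, 299–311.

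Bickel, P.J., Ritov, Y. (1988), 'Estimating integrated squared density derivatives: sharp best order of convergence estimates', *Sankhyā A*, 50, 381–393.

Feller, W. (1943), 'On a general class of "contagious" distributions', *Ann. Math. Statist.*, 14, 389–400.

Garg, S., Pabbaraju, C., Shiragur, K., Valiant, G. (2023), 'Testing with non-identically distributed samples', arXiv:2311.11194.

Giné, E., Nickl, R. (2008), 'A simple adaptive estimator of the integrated square of a density', *Bernoulli*, 14, 47–61.

Goldenshluger, A., Lepski, O. (2020), 'Minimax estimation of norms of a probability density', Parts I and II, arXiv:2008.10979 and arXiv:2008.10987.

Hoeffding, W. (1948), 'A class of statistics with asymptotically normal distribution', *Ann. Math. Statist.*, 19, 293–325.

Hutter, M. (2022), 'Testing independence of exchangeable random variables', arXiv:2210.12392.

Ingster, Yu.I. (1987), 'Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics', *Theory Probab. Appl.*, 31, 333–337.

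Källberg, D., Leonenko, N., Seleznjev, O. (2013), 'Statistical estimation of quadratic Rényi entropy for a stationary $m$-dependent sequence', arXiv:1303.1743.

Källberg, D., Seleznjev, O. (2013), 'Estimation of quadratic density functionals under $m$-dependence', arXiv:1309.5003.

Kemp, A.W., Kemp, C.D. (1966), 'An alternative derivation of the Hermite distribution', *Biometrika*, 53, 627–628.

Kerns, G.J., Székely, G.J. (2006), 'De Finetti's theorem for abstract finite exchangeable sequences', *J. Theoret. Probab.*, 19, 589–608.

Laurent, B. (1996), 'Efficient estimation of integral functionals of a density', *Ann. Statist.*, 24, 659–681.

Ledoux, M. (2001), *The Concentration of Measure Phenomenon*, Providence: American Mathematical Society.

Newman, D.S. (1970), 'A new family of point processes which are characterized by their second moment properties', *J. Appl. Probab.*, 7, 338–358.

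Pólya, G. (1949), 'Remarks on characteristic functions', *Proc. Berkeley Symp. Math. Statist. Probab.*, 115–123.

Shearer, J.B. (1985), 'On a problem of Spencer', *Combinatorica*, 5, 241–245.
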